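# Small Link Estimation Errors Can Destabilize Opportunistic Routing with Congestion Diversity under Partial Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study D-ORCD, the opportunistic routing policy of Bhorkar, Naghshvar and Javidi, in single-destination networks. Its throughput optimality was established for full receiver diversity and was stated to survive all link estimation errors. The implemented protocol, however, allows only $M$ forwarders per transmission. We show that the robustness extends to no fixed $M$, even with fully converged routing tables.

For every $M$, every positive load and every small $\delta$, we construct a directed network with $O(1/\delta)$ nodes and all link probabilities at least $1/2$. One link estimate has relative error alternating between $\delta$ and $-\delta$, and all others are exact. With positive probability, the policy then delivers at most a prescribed, arbitrarily small fraction of the traffic. Sampling noise has the same effect. If each estimate uses $W$ fresh probes and $W$ is large, the backlog tends to infinity almost surely on a network with $O(\sqrt W\log W)$ nodes. Backpressure with the same estimates and the same $M$ is stable in both cases.

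We also prove a matching bound for steady linear growth of the backlog. With $D$ nodes, link probabilities at least $p\le 1/2$ and errors at most $\delta\le p/5$, the least load at which such growth can occur is of order $\min\{1,p/(\delta D)\}$, for fixed $M$ and a fixed table update period.

## I. Introduction

In opportunistic routing, the next relay of a packet is chosen after the transmitter learns which neighbors heard it. Ranking the neighbors by their expected distance to the destination [2] gives short routes but ignores congestion. Ranking them by backlog, as in backpressure [3] and its opportunistic variant DIVBAR [4], is throughput optimal but gives poor delay in light traffic. ORCD ranks them by an estimate of the draining time to the destination. It was proved throughput optimal in [5], and [1, Theorem 1] extends this to the distributed version, D-ORCD.

That theorem assumes that every neighbor may acknowledge every packet. In the same setting, [1, Remark 4] states that throughput optimality is unaffected by errors in the link probabilities. Acknowledgments are costly, so the protocol simulated in [1] names at most $M=4$ candidates before each transmission. This variant is called PD-ORCD, and its link probabilities are obtained by probing.

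Once the estimates decide who may acknowledge, errors can cost throughput. For backpressure, relative errors of size $\delta$ cost a fraction $O(\delta)$ of the stability region, whatever the size of the network. This paper shows that PD-ORCD has no guarantee of this kind.

- One link whose error alternates between $\pm\delta$ can, with positive probability, stop almost all of the traffic at an arbitrarily small load. For fixed load, delivered fraction and protocol parameters, this takes $O(1/\delta)$ nodes and no link weaker than $1/2$ (Theorem 1).
- The sampling noise of a probe-based estimator with any sufficiently long window has the same effect, and makes the backlog diverge almost surely (Theorem 2).
- For steady linear growth of the backlog, the trade-off between error, network size, weakest link and load in Theorem 1 is optimal, up to a factor depending on $M$ and the update period (Theorem 3).

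The construction is a ratchet. A node with a direct link to the destination is offered a route through a less congested node, and fills its forwarder set with the first hops of that route. Before a packet reaches the end of the route, the error changes sign, and a slightly more congested node looks better. After many such diversions the packet is back where it started. Every routing table is loop-free and optimal for its estimates, but the packet is never delivered.

We close with the most closely related work. Route flapping under fluctuating link measurements is documented in [6], and [7] studies opportunistic routing with inaccurate measurements by simulation. The testbed of [8], which implements a relative of D-ORCD, discards links with success probability below $0.4$. With $p=1/2$, our networks contain no such link. The tolerance of backpressure to approximate decisions is well known, see for example [9], and Proposition 1 below is that standard argument.

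The nearest constructions concern fluid flows that follow currently shortest paths. Graf, Harks and Sering [10] show that such flows can cycle forever with two sinks, while a finite amount of flow always drains with one sink. Graf and Harks [11] keep single-sink flow on a cycle for a long but finite time by repeatedly blocking its exits with queues. Our gates play a similar role, but they are operated by estimation errors and work indefinitely. The idea of transport by alternating potentials comes from the flashing ratchets of statistical physics [12].

Section II describes the model and Section III the network. Section IV states the results and Section V concludes. The proofs are in the Appendix.

## II. Opportunistic Routing with Partial Diversity

### A. Network Model

We use the slotted, interference-free model of [1, Section V]. The nodes are $1,\dots,D$, and each has a directed path to the destination $D$. In every slot, each nonempty node $i$ transmits one packet. Node $j$ hears it with probability $p_{ij}$, independently over links and slots. Let $S_i$ be the set of nodes that hear it, and let $p_{\min}$ be the least positive $p_{ij}$.

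Before transmitting, node $i$ names a *forwarder set* $B_i$ of at most $M$ neighbors. It then either hands the packet to a node of $S_i\cap B_i$ or retains it. Acknowledgments are perfect. Exogenous arrivals are bounded and i.i.d. over slots, with mean vector $\lambda$. A packet that reaches a node in one slot can be sent in the next. The backlog vector is $Q(t)$, with $Q_D=0$ and $Q(t)=0$ for $t\le0$.

Cycle $n$ consists of the slots $nT,\dots,nT+T-1$. In each cycle, every link has an estimate $\hat p_{ij}\in(0,1]$, whose *error* $\xi_{ij}$ is defined by
$$p_{ij}/\hat p_{ij}=1+\xi_{ij}.$$
The estimates are independent of the arrivals and of the data receptions.

### B. Congestion Measure Computations

For a vector $v$ with $v_D=0$, put
$$h_i^B(v)=\mathbb E\Big[\max_{j\in(S_i\cap B)\cup\{i\}}(v_i-v_j)\Big],\qquad h_i(v)=\max_{|B|\le M}h_i^B(v),\qquad H(v)=\sum_{i\ne D}h_i(v).$$
We write $\hat h_i^B$ and $\hat h_i$ for the same quantities computed from the estimates.

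In cycle $n$, let $\bar Q$ be a fixed weighted average of $Q(nT-2T),\dots,Q(nT)$. This covers both fresh and delayed backlog information. The routing table of the cycle is the solution $V$ of
$$V_D=0,\qquad \hat h_i(V)=1+\bar Q_i\quad(i\ne D).\tag{1}$$
Under PD-ORCD, node $i$ chooses $B_i$ to maximize $\hat h_i^B(V)$. The packet then goes to the node of $(S_i\cap B_i)\cup\{i\}$ with the least $V$. Ties are broken by a fixed rule.

**Remark 1.** Suppose that all members of $B$ rank below $i$, and that some member hears $i$ with estimated probability $\hat P$. Then $\hat h_i^B(V)=\hat P\,(V_i-\bar V)$, where $\bar V$ is the expected congestion measure of the next relay. Thus (1) says that $V_i=\min_B\{(1+\bar Q_i)/\hat P+\bar V\}$. This is the fixed point of the update in [1, Section II-C]. We grant the protocol exact convergence in every cycle.

**Fact 1.**

(a) $h_i^B(v)$ is a Lipschitz, positively homogeneous, nondecreasing function of the numbers $(v_i-v_j)^+$.

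(b) If all links of a simple path from $i$ to $D$ have probability at least $p$, then the sum of $h_k(v)$ along the path is at least $pv_i$.

(c) If $|\xi_{ij}|\le\delta<1$ for all $j\in B$, then $(1-\delta)\hat h_i^B\le h_i^B\le(1+\delta)\hat h_i^B$. The same bounds hold for the probability that some member of $B$ hears $i$.

Part (a) is immediate, and (b) follows by summing $h_k(v)\ge p_{kj}(v_k-v_j)^+$. For (c), note that $h_i^B$ is monotone in the link probabilities. Multiplying them by $\alpha\le1$ amounts to keeping each receiver independently with probability $\alpha$, and the best receiver is then kept with probability $\alpha$.

### C. Load

**Definition 1.** The *load* is $\rho(\lambda)=\sup_w \lambda\cdot w/H(w)$, where $w$ ranges over nonzero vectors $w\ge0$ with $w_D=0$.

If $\rho(\lambda)>1$, then some $w\cdot Q(t)$ has uniformly positive drift under every policy with at most $M$ forwarders. If $\rho(\lambda)<1$, then backpressure with exact estimates is stable, by Proposition 1 below. The load therefore already accounts for the capacity lost by limiting the forwarder sets.

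**Example 1.** Weak links make errors harmful in a simple way. Let $M=1$. Take $k$ nodes joined pairwise by perfect links, each with a link of probability $p\le1/2$ to $D$. Let the errors $\xi_i$ on the links to $D$ be uniform on $[-\delta,\delta]$, with $\delta\le1/2$, independently over links and cycles. Let the other estimates be exact, and put $x_i=1+\bar Q_i$.

By (1), node $i$ names $D$ only if $x_i(1+\xi_i-p)\le\min_{j\ne i}x_j(1+\xi_j)$. The probability of this exceeds the probability that $i$ minimizes $x_j(1+\xi_j)$ by at most $p/(2\delta)$. So the throughput is at most a fraction $1/k+p/(2\delta)$ of the capacity $kp$.

The example suggests that accuracy $\delta\ll p_{\min}$ should suffice. The next construction shows that it does not.

## III. Construction Details: Network Components

Fix $M,T\ge1$, $p\in(0,1/2]$, $\rho,\epsilon\in(0,1)$, $\delta\in(0,p/5]$ and a gate length $\ell\ge1$. Table I lists the derived parameters.

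**Table I. Parameters of the construction**

| Symbol | Value | Role |
|---|---|---|
| $d$ | $\delta/8$ | unit of spacing |
| $L$ | $2\lceil 8^{M+2}p/\delta\rceil$ | index of the last reference |
| $K$ | $\lceil 6/(\epsilon\rho)\rceil$ | number of modules |
| $\gamma$ | $(2L+3)d$ | total rise of the ratchet |
| $P$ | $1-4^{-M}$ | probability that some entry node hears its hub |
| $\sigma$ | $\rho p/(2P\gamma)$ | growth rate of the lowest reference's measure |
| $\kappa$ | $p\sigma d/(10(L+1))$ | backlog tolerance |
| $\eta$ | $\kappa/(10(K+L))$ | rate tolerance |

Note that $L$ is even, and that
$$\gamma\ge8^{M+1}p,\qquad \sigma\le\rho/96,\qquad \sigma\gamma\le1/3.\tag{2}$$

### A. Gates

A *gate* with *side exit* $X$ and *main exit* $Y$ has $2\ell$ nodes $u_1,\dots,u_\ell,u'_1,\dots,u'_\ell$. Its input is $u_1$. Writing $u_{\ell+1}=X$ and $u'_0=Y$, its links are
$$u_i\to u_{i+1},\qquad u_i\to u'_i,\qquad u'_i\to u'_{i-1}\qquad(1\le i\le\ell),$$
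all with probability one. A packet reaches $X$ only if $X$ stays attractive for $\ell$ consecutive slots.

### B. References

There are $L+1$ *reference nodes* $r_0,\dots,r_L$, arranged in two chains:
$$r_L\to r_{L-2}\to\dots\to r_0\to D,\qquad r_{L-1}\to r_{L-3}\to\dots\to r_1\to D.$$
These links have probability $p$. We write $\xi_j$ for the error on the link leaving $r_j$. The intended growth rates of the reference backlogs are
$$z_{r_0}=p\sigma,\qquad z_{r_1}=p\sigma(1+2d),\qquad z_{r_j}=4dp\sigma\quad(j\ge2).$$
With $\equiv$ denoting congruence modulo 2, they satisfy
$$\sum_{i\le j,\ i\equiv j}z_{r_i}=p\sigma(1+2jd).\tag{3}$$
Put $\mu_j=z_{r_j}$ for $j\le L-2$, and $\mu_j=z_{r_j}+p$ for $j\in\{L-1,L\}$. By (2) and (3),
$$\sum_j\mu_j\le2p+2p\sigma(1+\gamma)\le2.7p.\tag{4}$$

### C. Modules

There are $K$ disjoint *modules*, which share the references. Each module has four parts.

1. A *hub* $c$, with a link of probability $p$ to $D$.
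2. A set $G$ of $M$ *entry nodes*. The hub has a link of probability $3/4$ to each of them.
3. *Lane gates* $0,\dots,L$. Every entry node has a perfect link to the input of lane gate $0$. Lane gate $j$ has side exit $r_j$. Its main exit is the input of lane gate $j+1$, or $c$ if $j=L$.
4. *Feeder gates* $0,\dots,L$. Feeder gate $j$ has side exit $c$ and main exit $r_j$.

Every out-degree is at most $M+1$, and the number of nodes is
$$D=L+2+K\big(1+M+4\ell(L+1)\big).\tag{5}$$

### D. Traffic

Arrivals are independent Bernoulli processes. The rate is $z_c:=P\gamma\sigma=\rho p/2$ at each hub, $\mu_j/K$ at the input of each feeder gate $j$, and $\eta$ at each reference.

The load is at most $\rho$. Indeed, by (4), a module receives traffic at total rate at most $\rho p/2+3p/K\le\rho p$. Each of its nodes has a path to $D$ inside the module with link probabilities at least $p$. Fact 1(b) then gives $\sum\lambda_iw_i\le\rho\sum h_i(w)$, with both sums taken over the module. The same holds for the set of references, since $(L+1)\eta\le\kappa\le\rho p$. Adding over these disjoint sets proves the claim.

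In the regime that we will establish, $V_{r_j}\approx\sigma t(1+2jd+\xi_{j\bmod2})$ and $V_c\approx\sigma t(1+\gamma)$. Each hub prefers its lane to its direct link. Consecutive references differ by less than the error, so their order keeps reversing and the lane returns the packets to the hub. Meanwhile, the feeders keep the references evenly spaced.

## IV. Theoretical Results

We begin with the benchmark. By DIVBAR we mean the policy of Section II-B with $\bar Q$ in place of $V$.

**Proposition 1.** Let $\delta,\beta\in[0,1)$. Suppose there is a lag $\tau$ such that, for every node $i$ and slot $t\ge\tau$, given the history up to slot $t-\tau$, all links leaving $i$ have $|\xi|\le\delta$ in slot $t$ with probability at least $1-\beta$. If
$$\rho(\lambda)<(1-\beta)\frac{1-\delta}{1+\delta},$$
then the time-average expected backlog under DIVBAR is bounded.

**Definition 2.** A sample path has an *$\epsilon$-collapse* if the number of packets delivered by time $t$ is at most $(\epsilon+o(1))\,t\sum_i\lambda_i$. It has *steady growth* if $Q(t)/t$ converges to a nonzero vector.

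If either event has positive probability, with $\epsilon<1$, then the expected total backlog grows linearly. The network is then unstable in the sense of [1].

**Theorem 1.** Let $M,T\ge1$, $p\in(0,1/2]$, $\rho,\epsilon\in(0,1)$ and $\delta\in(0,p/5]$. There is a single-destination directed network with link probabilities in $\{p,3/4,1\}$, out-degrees at most $M+1$, Bernoulli arrivals of load at most $\rho$, and
$$D\le C\,8^MT\,\frac{p}{\epsilon\rho\delta}$$
nodes, where $C$ is an absolute constant, with the following property. Let one designated link have error $(-1)^n\delta$ in cycle $n$, and let all other estimates be exact. Then, with positive probability, PD-ORCD has both an $\epsilon$-collapse and steady growth.

The errors need not be periodic or chosen by an adversary. The *$(W,m)$-estimator* sends $m$ probes on each link in each cycle, where $1\le m\le W$. Probes succeed independently with the true link probability. If $s$ of the last $W$ probes succeeded, the estimate is $\max\{s,1\}/W$. The windows are full at time $0$.

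**Theorem 2.** Fix $M,T\ge1$ and $\rho,\epsilon\in(0,1)$. For all sufficiently large $W$ and all $1\le m\le W$, there is a single-destination directed network with link probabilities in $\{1/2,3/4,1\}$, out-degrees at most $M+1$, Bernoulli arrivals of load at most $\rho$, and
$$D=O\big(m^{-1}W^{3/2}\log W\big)$$
nodes, on which the following hold under the $(W,m)$-estimator.

(a) PD-ORCD has an $\epsilon$-collapse with positive probability.

(b) The total backlog under PD-ORCD tends to infinity almost surely.

(c) The time-average expected backlog under DIVBAR is bounded.

In particular, with fresh probes in every cycle ($m=W$), every $W$ between a constant and order $D^2/\log^2D$ fails on some network with at most $D$ nodes.

The next theorem shows that no network produces steady growth much more efficiently than ours.

**Theorem 3.** Consider any single-destination network and any $M,T\ge1$. Suppose that all errors satisfy $|\xi|\le\delta\le1/5$ at all times. If PD-ORCD has steady growth with positive probability, then
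$$\rho(\lambda)\ge\frac1{1+10\,\delta D/p_{\min}}.$$

**Corollary 1.** Fix $M$ and $T$, and let $D\ge2$, $p\le1/2$ and $0<\delta\le p/5$. Consider all networks with at most $D$ nodes and $p_{\min}\ge p$, and all errors bounded by $\delta$. The infimum of the loads at which PD-ORCD has steady growth with positive probability is $\Theta(\min\{1,p/(\delta D)\})$.

The lower bound is Theorem 3. The upper bound is Theorem 1 with $\epsilon=1/2$ when $\delta D/p$ is large, and a single overloaded link otherwise.

**Remark 2.** With $\delta=0$, Theorem 3 excludes steady growth at every load below one. The growth in Theorem 1 is therefore caused by the one inexact estimate. Our theorems do not contradict [1, Theorem 1], which assumes full diversity. Our networks would have full diversity if one more forwarder were allowed.

**Remark 3.** Exact knowledge of a slightly varying channel is equally harmful. In Theorem 1, let the *true* probability of the link $r_0\to D$ be $p/(1+(-1)^n\delta)$ in cycle $n$, and let it be known exactly. The tables are the same functions of the backlog as before. The link now has mean rate $p/(1-\delta^2)$, so we add $p\delta^2/(1-\delta^2)$ to $\mu_0$. The load is at most $\rho$ in each of the two channel states, and the proof is otherwise unchanged.

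## V. Conclusions and Discussions

Under partial diversity, backpressure needs link estimates whose accuracy depends only on the distance to the boundary of the stability region. In the worst case, PD-ORCD needs relative accuracy $O(p_{\min}/D)$ at every fixed load. The reason is that a packet is routed by several successive tables. Each change of table can move it slightly uphill, and these moves accumulate.

The results have limits. The networks are directed and built for the purpose, and the constants are large, so we make no claim about typical deployments. The proof reaches the collapse through an unlikely initial burst, although the conditional probability of collapse tends to one as the burst grows. Finally, Theorem 3 is not a stability theorem. It leaves open whether smaller errors can cause divergence through growing oscillations.

## Appendix

In Parts A–C, the network is that of Section III. Entry nodes and gate nodes are called *relay nodes*. All links leaving them are perfect, and we assume that these links are estimated exactly, as they are in Theorems 1 and 2. By (1), a relay node $i$ then satisfies
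$$V_i=1+\bar Q_i+\min_{j:\,p_{ij}=1}V_j,\tag{6}$$
and whenever it is nonempty it hands a packet to a minimizing neighbor.

### A. Gates and Routing Tables

**Lemma 1.** There is a constant $C_0$, depending only on the network, that bounds the sums of $1+Q_i$ and of $1+\bar Q_i$ over all relay nodes at all times. If a gate has $V_X>V_Y+C_0$, then it is *closed*, meaning that every $u_i$ routes to $u'_i$.

*Proof.* The first claim is the usual argument for acyclic networks, as in [13]. A lane together with its entry nodes is acyclic and receives at most one packet per slot. The same is true of a feeder gate. Order the nodes of such a part topologically, and suppose that the nodes before $i$ never hold more than $b$ packets in total. Then $i$ receives at most $s+b$ packets in any $s$ consecutive slots. It sends one in every slot in which it is nonempty, so $Q_i\le b+1$. Induction gives $C_0$.

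By (6), $V_{u'_i}$ is strictly increasing in $i$, and $V_{u'_\ell}\le V_Y+C_0<V_X$. So $V_{u_{i+1}}>V_{u'_i}$ holds for $i=\ell$. If it holds for $i$, then $u_i$ routes to $u'_i$, and $V_{u_i}>V_{u'_i}>V_{u'_{i-1}}$. Hence it holds for $i-1$. ∎

**Definition 3.** A cycle is *accurate* if all errors satisfy $|\xi|\le1/10$. It has *type* $b\in\{0,1\}$ if it is accurate and

- (T1) $\xi_b-\xi_{1-b}\ge\delta$;
- (T2) $\big|\sum_{2\le i\le j,\ i\equiv j}\xi_i\big|\le1/50$ for every $j\le L$;
- (T3) $|\xi|\le1/(16L)$ on every link from a hub to an entry node.

The backlog is *on track* at time $t$ if $|Q_i(t)-z_it|\le\kappa t$ for every hub and every reference $i$.

**Lemma 2.** The following holds for all sufficiently large $t$, whenever the backlog is on track at time $t$.

(a) If the current cycle is accurate, no hub has $D$ in its forwarder set.

(b) If the current cycle has type $b$, then all lane gates $j\equiv b$ and all feeder gates $j\not\equiv b$ are closed.

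*Proof.* Backlogs have bounded increments. So for large $t$, every hub and reference satisfies
$$|1+\bar Q_i-z_it|\le2\kappa t.\tag{7}$$
Each reference has a single outgoing link, so
$$V_{r_j}=\frac1p\sum_{i\le j,\ i\equiv j}(1+\bar Q_{r_i})(1+\xi_i).\tag{8}$$

(a) Fix a hub $c$. Put $U=\min\{V_c,V_{r_0},V_{r_1}\}$ and $x=V_c-U$. By (6) and (8), every $g\in G$ has $U\le V_g\le U+C_0$. Let $\hat P$ be the estimated probability that some node of $G$ hears $c$. Then
$$\hat Px-C_0\le\hat h_c^G(V)\le\hat Px,\tag{9}$$
and no subset of $G$ does better than $G$.

Now let $B$ be a forwarder set that contains $D$. It omits some $g\in G$. In an accurate cycle, $\hat p_{cD}\le5/9$, and the estimates of the links to $G$ lie in $[15/22,5/6]$. Hence the estimated probability that some member of $B$ hears $c$ is at most
$$\hat P-(\hat p_{cg}-\hat p_{cD})\prod_{g'\in G\setminus\{g\}}(1-\hat p_{cg'})\le\hat P-\tfrac18\,6^{1-M}\le\hat P-8^{-M}.$$
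The decrease in $V$ is $U+x$ if $D$ hears the packet, and at most $x$ otherwise. By (7) and (8), $\hat p_{cD}U\le\frac{11}9(p\sigma+2\kappa)t\le2p\sigma t$. Therefore
$$\hat h_c^B(V)\le2p\sigma t+(\hat P-8^{-M})x.\tag{10}$$

Equations (1), (9) and (10) give $1+\bar Q_c\le2p\sigma t+x$. Using (7), (2) and $2\kappa\le p\sigma$, we obtain
$$x\ge(3\gamma/4-3p)\sigma t\ge\gamma\sigma t/2\ge4\cdot8^Mp\sigma t.$$
So the right side of (10) is at most $\hat Px-2p\sigma t$. By (9), this is less than $\hat h_c^G(V)$ for large $t$, which proves (a). It also follows that $1+\bar Q_c=\hat h^G_c(V)$, and that $U=\min\{V_{r_0},V_{r_1}\}$ because $x>0$.

(b) Write $\nu_i=V_i/(\sigma t)$. Replacing each $1+\bar Q_{r_i}$ by $z_{r_i}t$ in (8) changes $\nu_{r_j}$ by at most $2.2(L+1)\kappa/(p\sigma)=0.22d$. By (3), the value after this replacement is
$$1+2jd+\xi_{j\bmod2}+2d\,\xi_1\mathbf 1_{\{j\text{ odd}\}}+4d\sum_{2\le i\le j,\ i\equiv j}\xi_i.$$
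The last two terms are at most $0.2d$ and $0.08d$ in absolute value. Thus
$$|\nu_{r_j}-(1+2jd+\xi_{j\bmod2})|\le d/2.\tag{11}$$

By (7), (9) and $\hat P\ge1/2$, for large $t$ we have $|x/(\sigma t)-\gamma P/\hat P|\le6\kappa/\sigma\le d/4$. By (T3) and Fact 1(c), $\gamma|P/\hat P-1|\le\gamma/(16L)\le d/4$. Combining these bounds with (11) for $j=0,1$ gives
$$\big|\nu_c-\big(1+(2L+3)d+\min\{\xi_0,\xi_1+2d\}\big)\big|\le d.\tag{12}$$

Recall that $\xi_b-\xi_{1-b}\ge8d$. There are three cases.

- *Lane gate $j<L$ with $j\equiv b$.* By (11), $\nu_{r_j}-\nu_{r_{j+1}}\ge8d-2d-d=5d$. By (6), the main exit has measure at most $V_{r_{j+1}}+C_0$.
- *Lane gate $L$ with $b=0$.* The minimum in (12) is at most $\xi_0-6d$. So $\nu_{r_L}-\nu_c\ge6d-3d-1.5d=1.5d$.
- *Feeder gate $j\not\equiv b$.* The minimum in (12) is at least $\xi_{j\bmod2}$. So $\nu_c-\nu_{r_j}\ge3d-1.5d=1.5d$.

In each case $V_X-V_Y\ge d\sigma t-C_0$, which exceeds $C_0$ for large $t$. Lemma 1 now applies. ∎

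### B. The Backlog Stays on Track

Call slot $s$ *good* if its cycle is accurate and the slots $s,\dots,s+\ell-1$ meet cycles of both types. Let $N(t)$ be the number of slots before $t$ that are not good. This number depends only on the estimates.

**Lemma 3.** Suppose that $\limsup N(t)/t\le\eta$ almost surely. Then, with positive probability, the backlog is on track at all large times and there is an $\epsilon$-collapse.

*Proof.* Draw the outcome of every link in every slot, whether or not the link is used. For a large $t_0$, define two events.

The event $E_0$ concerns the slots before $t_0$. It requires that all imperfect links fail, that each hub and reference $i$ gets exactly $\lfloor z_it_0\rfloor$ arrivals, and that no other node gets any. It has positive probability. On $E_0$, the relay nodes are empty at time $t_0$ and the backlog is on track.

The event $E_1$ requires the following for all $t\ge t_0$. First, $N(t)\le2\eta t$. Second, for each arrival process and each link leaving a reference, the number of arrivals or successes in $[t_0,t)$ is within $\eta t$ of its mean. By the hypothesis and the strong law of large numbers, $\mathbb P(E_1)\to1$ as $t_0\to\infty$. The two events are independent, so $\mathbb P(E_0\cap E_1)>0$ for large $t_0$.

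We show by induction that on $E_0\cap E_1$ the backlog is on track at every $t\ge t_0$. Assume that this holds throughout $[t_0,t)$. Three facts follow for this interval.

1. No reference is empty, because $z_{r_j}>\kappa$. So every success on its link moves a packet.
2. Each hub hands at most $N(t)$ packets to $D$, by Lemma 2(a).
3. Each gate passes at most $N(t)$ packets to its side exit.

For the third fact, note that $u_2,\dots,u_\ell$ each have a single incoming link, so they never delay a packet. A packet that leaves $u_1$ in slot $s$ and reaches the side exit therefore moves from $u_i$ to $u_{i+1}$ in slot $s+i-1$, for every $i\le\ell$. The gate is closed in none of these slots, so $s$ is not good, by Lemma 2(b). At most one packet leaves $u_1$ in each slot.

Consider the reference $r_j$. Its feeders receive packets at total rate $\mu_j$. It receives packets from $r_{j+2}$ at rate $p$ if $j\le L-2$, and it sends at rate $p$. The net rate is $z_{r_j}$. Thus $|Q_{r_j}(t)-z_{r_j}t|$ is at most the sum of the following terms:

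- $K\eta t$ for fluctuations of the feeder arrivals;
- $2\eta t$ for fluctuations of the two links;
- $2\eta t$ for the direct arrivals;
- $2KN(t)$ for the side exits of the lane and feeder gates with index $j$;
- $C_0+1$ for packets inside gates and for rounding.

This sum is at most $(5K+4)\eta t+C_0+1$.

Consider a hub $c$. A packet that it sends to an entry node has returned by time $t$, unless it took a side exit or is still at a relay node. The hub also gains packets from $L+1$ feeder side exits, and loses at most $N(t)$ packets to $D$. Hence
$$|Q_c(t)-z_ct|\le\eta t+(2L+3)N(t)+C_0+1\le(4L+7)\eta t+C_0+1.$$

Both bounds are at most $0.9\kappa t+C_0+1$, which is at most $\kappa t$ when $t_0$ is large. This completes the induction.

Only $r_0$, $r_1$ and the hubs deliver packets. By time $t$ they deliver at most $2(p+\eta)t+KN(t)\le3pt$. The total arrival rate is at least $K\rho p/2\ge3p/\epsilon$, so there is an $\epsilon$-collapse. ∎

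### C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $\ell=T+1$, and let $r_0\to D$ be the designated link. Even cycles have type $0$ and odd cycles have type $1$. Any $T+1$ consecutive slots meet two consecutive cycles, so $N(t)=0$ for all $t$. Lemma 3 gives the collapse.

On the event $E_0\cap E_1$, no packet ever takes a side exit or goes from a hub to $D$. By the strong law, almost surely on this event, $Q_c(t)/t\to z_c$ and $Q_{r_j}(t)/t\to z_{r_j}+\eta$. The relay backlogs are bounded, so there is steady growth. The size bound follows from (5), since $M\le L=O(8^Mp/\delta)$ and $K\le7/(\epsilon\rho)$. ∎

*Proof of Theorem 2.* Take $p=1/2$ and $\delta=W^{-1/2}$. As $W\to\infty$, the ratio $L/\sqrt W$ tends to a positive constant, $K$ is fixed, and $\eta=\Theta(W^{-3/2})$. Perfect links are estimated exactly, and there are $O(\sqrt W)$ other links. Within a cycle, the errors of different links are independent.

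(a) We first show that a given cycle has each type with probability at least some $q>0$ that does not depend on $W$.

- By the Chernoff bound, the cycle is inaccurate with probability $e^{-\Omega(W)}$.
- On an imperfect link, $\sqrt W\xi$ converges in law to a nondegenerate centered normal variable. Conditions (T1) and (T3) concern disjoint sets of links of fixed sizes, with thresholds asymptotic to constant multiples of $W^{-1/2}$. Their joint probability therefore has a positive limit.
- Put $y=1-\hat p/p$, so that $\xi=y+y^2/(1-y)$. The event $y>1/2$ has probability $e^{-\Omega(W)}$, and $|\xi|\le W$ always. Hence $\mathbb E\xi$ and $\mathbb E\xi^2$ are both $O(1/W)$. Since $L/W\to0$, Kolmogorov's maximal inequality shows that (T2) holds with probability tending to one.

Cycles spaced $\lceil W/m\rceil$ apart use disjoint probes. Take
$$\ell=T\,\lceil W/m\rceil\,\lceil q^{-1}\ln(4/\eta)\rceil.$$
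For large $W$, a slot then fails to be good with probability at most $2\cdot\eta/4+e^{-\Omega(W)}\le\eta$. The indicators of these failures have a finite range of dependence. The strong law, applied along arithmetic progressions, gives $\limsup N(t)/t\le\eta$ almost surely. Lemma 3 proves (a), and (5) gives the bound on $D$.

(b) Observe the system at the start of each cycle, recording the last $2T+1$ backlog vectors and the probe windows. This is a countable Markov chain. Let $\mathcal O$ be the set of states in which all recorded backlogs are zero.

The set $\mathcal O$ is reachable from every state. To see this, suppose that for a long time there are no arrivals and all probes and transmissions succeed. Once all estimates equal one, every nonempty node forwards a packet in every slot, and every hub forwards to $D$. The network without the links from hubs to entry nodes is acyclic, so it empties.

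Lemma 3 applies from every state of $\mathcal O$, because the initial probe windows affect only finitely many slots. Hence every state of $\mathcal O$ is transient. A recurrent state leads only to recurrent states, so all states are transient. Only finitely many states have total backlog below a given bound, which proves (b).

(c) Choose $\delta_1,\beta>0$ with $\rho<(1-\beta)(1-\delta_1)/(1+\delta_1)$. Each node has at most $M+1$ outgoing links, all of probability at least $1/2$. So for large $W$, the hypothesis of Proposition 1 holds with $\delta_1$, $\beta$ and $\tau=T(\lceil W/m\rceil+1)$. ∎

### D. Proof of Theorem 3

Let $\pi_{ij}(t)$ be the probability that $i$ hands a packet to $j\neq i$ in slot $t$, given the past and the current estimates. Put $\pi_{ii}=1-\sum_{j\ne i}\pi_{ij}$. By the strong law for bounded martingale differences, $Q(t)$ almost surely differs by $o(t)$ from the sum of its conditional drifts. Fix a sample path on which this holds and $Q(t)/t\to z\ne0$. On this path, every $w\ge0$ with $w_D=0$ satisfies
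$$0\le w\cdot z=\lambda\cdot w-\lim_{t\to\infty}\frac1t\sum_{s<t}\sum_{i,j}\pi_{ij}(s)(w_i-w_j).\tag{13}$$

*Step 1: a limiting table.* Let $\mathcal U=\{u: u_D=0,\ h_i(u)\le z_i\text{ for all }i\neq D\}$. This set contains $0$. By Fact 1, it is closed, bounded above, and closed under coordinatewise maxima. It therefore has a largest element $v\ge0$. We claim that the table $V$ in force at time $t$ satisfies
$$(1-\delta)v-o(1)\le V/t\le(1+\delta)v+o(1).\tag{14}$$

By (1), every $i\ne D$ has a neighbor of smaller measure, so $V_i>0$. By Fact 1(c), $h_i(V)\le(1+\delta)(1+\bar Q_i)$. So $V/((1+\delta)t)$ is bounded and its limit points lie in $\mathcal U$. This gives the upper bound.

For the lower bound, fix $0<\alpha<1-\delta$. For large $t$ and all $i\ne D$,
$$\hat h_i(\alpha tv)\le\frac{\alpha tz_i}{1-\delta}\le1+\bar Q_i=\hat h_i(V).$$
Suppose that $a=\max_{i\ne D}\alpha tv_i/V_i$ exceeds one, and let $i$ attain the maximum. Then $\alpha t(v_i-v_j)\ge a(V_i-V_j)$ for all $j$. Hence $\hat h_i(\alpha tv)\ge a\hat h_i(V)>\hat h_i(V)$, a contradiction. So $V\ge\alpha tv$, and (14) follows.

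*Step 2: an upper bound on the growth below each level.* For $u>0$, define
$$Z(u)=\sum_{i:\,v_i\le u}z_i,\qquad \Sigma(u)=\sum_{i:\,v_i\le u}v_i,\qquad g(u)=\sum_i\lambda_i\min\{v_i/u,1\}.$$
A nonempty node has $\sum_j\pi_{ij}(V_i-V_j)=h_i^{B_i}(V)\ge(1-\delta)(1+\bar Q_i)$. At large times, only nodes with $z_i=0$ can be empty. So every node satisfies $\sum_j\pi_{ij}V_j\le V_i-(1-\delta)z_it+o(t)$. With $\delta'=2\delta/(1-\delta)$, (14) gives
$$\sum_j\pi_{ij}(v_i-v_j)\ge z_i-\delta'v_i-o(1).$$

Apply (13) to $w=\min\{v,u\}$. If $v_i\le u$, then $w_i-w_j\ge v_i-v_j$. If $v_i>u$, then $w_i-w_j\ge0$. Therefore
$$Z(u)\le u\,g(u)+\delta'\Sigma(u).\tag{15}$$

*Step 3: a lower bound.* We claim that
$$Z(v_i)\ge p_{\min}v_i\quad\text{whenever }v_i>0.\tag{16}$$
Let $A$ be the set of nodes reachable from $i$ by paths within $\{k:v_k\le v_i\}$. Suppose that $D\notin A$. Every link leaving $A$ ends at a node whose value exceeds $v_i$. Raise all coordinates in $A$ to a common value slightly above $v_i$. Then $h_k$ becomes zero for $k\in A$, and does not increase for $k\notin A$. This contradicts the maximality of $v$. So $D\in A$, and (16) follows from Fact 1(b) and $h_k(v)\le z_k$.

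*Step 4: choice of a level.* Let $\mathcal C=\{i:v_i>0\}$. This set is nonempty, by (14) and the inequality $V_i\ge1+\bar Q_i$. At large times, the measures on $\mathcal C$ exceed those outside $\mathcal C$ by $\Omega(t)$. So no packet is handed into $\mathcal C$ from outside.

Let $i$ be a node of $\mathcal C$ with the least current measure. Its forwarder set contains a neighbor $j$ with $V_j<V_i$, and necessarily $j\notin\mathcal C$. Since $1+\bar Q_i\ge\hat p_{ij}(V_i-V_j)=\Omega(t)$, node $i$ is nonempty. Thus in every late slot a packet leaves $\mathcal C$ with conditional probability at least $p_{\min}$.

Applying (13) to the indicator of $\mathcal C$ gives $g(0+)=\sum_{i\in\mathcal C}\lambda_i\ge p_{\min}$. The function $g$ is continuous and nonincreasing, and it tends to zero. So we can choose $\theta>0$ with $g(\theta)=p_{\min}/2$.

*Step 5: integration over the levels.* We claim that
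$$Z(u)\le\theta g(\theta)+2\delta'\Sigma(u)\qquad(u\ge\theta).\tag{17}$$
If no $v_i$ lies in $(\theta,u]$, this follows from (15) at $\theta$. Otherwise, let $y$ be the largest $v_i$ in that interval. By (16), $y\,g(y)\le yp_{\min}/2\le Z(y)/2$. Then (15) at $y$ gives $Z(u)=Z(y)\le2\delta'\Sigma(u)$.

Finally, let $w=\min\{v/\theta,1\}$. For all $i$ and $j$ we have $(w_i-w_j)^+\le(v_i-v_j)^+/\max\{v_i,\theta\}$. By Fact 1(a) and (17),
$$H(w)\le\sum_i\frac{z_i}{\max\{v_i,\theta\}}=\int_\theta^\infty\frac{Z(u)}{u^2}\,du\le g(\theta)+2\delta'\sum_i\frac{v_i}{\max\{v_i,\theta\}}\le g(\theta)+2\delta'D.$$
Since $\lambda\cdot w=g(\theta)=p_{\min}/2$, the load is at least $(1+4\delta'D/p_{\min})^{-1}$. For $\delta\le1/5$ we have $4\delta'\le10\delta$. ∎

### E. Proof of Proposition 1

Define $\pi_{ij}$ as in Part D, now for DIVBAR, and put $w=Q(t-\tau)$. Both $Q(t)$ and $\bar Q$ are within $O(1)$ of $w$, so
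$$\sum_j\pi_{ij}(t)(w_i-w_j)=h_i^{B_i}(\bar Q)+O(1).$$
This also holds when $i$ is empty, since both sides are then $O(1)$. The term $h_i^{B_i}(\bar Q)$ is always nonnegative. When the errors at $i$ are at most $\delta$, Fact 1 shows that it is at least $\frac{1-\delta}{1+\delta}h_i(w)-O(1)$. Since $\lambda\cdot w\le\rho(\lambda)H(w)$,
$$\tfrac12\,\mathbb E\big[\|Q(t+1)\|^2-\|Q(t)\|^2\big]\le O(1)-\Big((1-\beta)\frac{1-\delta}{1+\delta}-\rho(\lambda)\Big)\mathbb E[H(w)].$$
By Fact 1(b), $H(w)\ge p_{\min}\max_iw_i$. Summing over $t$ completes the proof. ∎
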